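# The Limits of Per-Partition Caching in Differentially-Private Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially-private (DP) timeseries database saves privacy budget by partitioning its data and caching past results. Turbo (SOSP 2023) combines these ideas in a tree of private multiplicative weights (PMW) caches whose nodes span many partitions. We ask how well a *flat* cache can do, where every DP mechanism reads one partition but the mechanisms may be coordinated arbitrarily. Consider $k$ linear queries over a window of $T$ partitions of $n$ rows each, on a domain of size $N$. Fix a per-query error $\alpha\le 1/32$. Suppose that $n\ge\alpha^{-2}\ln k$ and that $T$ is below $\min(k,N)$ by a factor polylogarithmic in $k$ and $N$. We prove that the optimal pure-DP budget for worst-case workloads is

$$\Theta\big(\ln(k/T)\,\ln(N/T)\,/\,n\big).$$

The lower bound allows unlimited interaction and advance knowledge of the workload. The upper bound comes from *PMW-Spill*, a new online cache for non-adaptive workloads. Within this range, pooling even $\min(k,N)^{0.99}$ partitions saves a flat cache only a constant factor, while a mechanism spanning them saves a factor of $T$. Our bounds also determine the tradeoff between budget and variance at fixed bias, and show that per-query accuracy costs as much as accuracy on all queries at once.

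## 1 Introduction

Imagine a health agency that stores test results in weekly partitions and gives each week its own privacy budget. Its engineers put a private cache in front of every partition. When an analyst asks about the past two years, the system collects about a hundred noisy answers and averages them. With plain Laplace noise this works well, because the errors cancel. With a histogram-based cache the errors need not cancel, since every week's histogram can be wrong in the same direction. The engineers must decide whether to look for a better weekly cache or to build mechanisms that read many weeks together.

The agency is invented, but the same decision arises in Turbo, the DP caching layer of Kostopoulou, Tholoniat, Cidon, Geambasu and Lécuyer [1]. Turbo builds on PMW [2]. Its authors consider keeping one histogram per partition, and choose a tree whose mechanisms span several partitions. They support this choice with a noise calculation and an experiment, and they prove that the tree converges. These results compare particular designs. They leave open whether a better per-partition cache could match the tree. They also leave open whether the tree's own nodes could be much cheaper: Turbo promises accuracy only for each query separately, while the lower bounds that match PMW concern the largest error in a workload.

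We therefore study the following question: *How much budget does a cache need if each of its mechanisms reads only one partition?*

We make three contributions. They apply when $T$ is moderately below $\min(k,N)$ and partitions are not too small; §4.1 gives the exact range.

First, we construct a workload on which every flat cache needs budget $\Omega(\ln(k/T)\ln(N/T)/\alpha^2n)$. At $T=1$, this extends the known lower bound for simultaneous accuracy to per-query accuracy.

Second, we design PMW-Spill, which matches the lower bound at fixed $\alpha$ on non-adaptive online workloads. It converts part of PMW's bias into variance, which averaging can remove. A single factor of $T$ in variance pays for dividing both $k$ and $N$ by $T$.

Third, we treat other privacy accountants. Under concentrated DP and for $T\le N^{0.99}$, our bounds match in all parameters, including $\alpha$. Under $(\epsilon,\delta)$-DP, for a narrower range of parameters, they match up to a factor $O(\sqrt{\ln(T\alpha^{-2}\ln k)})$.

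## 2 Background

**Threat model.** A trusted engine holds the data, and analysts are untrusted. Partition sizes are public. Two databases are neighbors if one row of one partition is replaced.

**Differential privacy.** A mechanism $M$ is $(\epsilon,\delta)$-DP if $\Pr[M(x)\in E]\le e^\epsilon\Pr[M(x')\in E]+\delta$ for all neighbors $x,x'$ and events $E$. It is *pure*, or $\epsilon$-DP, if $\delta=0$. It is $\rho$-zCDP if, for every order $a>1$, the Rényi divergence between the two output laws is at most $a\rho$ [3].

For databases that differ in $g$ rows, these three guarantees become $(g\epsilon,ge^{g\epsilon}\delta)$, $g\epsilon$ and $g^2\rho$. An $\epsilon$-DP mechanism is $\epsilon^2/2$-zCDP. Both $\epsilon$ and $\rho$ add under composition. Mechanisms on disjoint partitions compose in parallel, at the cost of the most expensive one.

**Private multiplicative weights.** PMW predicts answers from a public histogram and checks them with a sparse vector (SV) test. When a test fails, it measures the query with noise and corrects the histogram. We use the following fact about SV [4]. Suppose queries have sensitivity $2/n$, and both the threshold and each query receive $\mathrm{Lap}(b)$ noise. Then the tests up to and including the first failure are together $6/(nb)$-DP.

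## 3 Overview

### 3.1 Design Goals

We hold every cache to two requirements and compare caches by a third.

- **(G1) Privacy.** The cache meets a global guarantee fixed in advance.
- **(G2) Accuracy.** For every database and every query in the workload, the answer has error at most $\alpha$ with probability at least $2/3$. We call such a cache *$\alpha$-accurate*. This is Turbo's accuracy goal with $\beta=1/3$, so our lower bounds cover all smaller $\beta$.
- **(G3) Budget.** The privacy parameter is as small as possible on the worst workload of $k$ queries.

### 3.2 Use Cases

**(1) Offline workloads** are given to the cache in advance. We prove our lower bounds in this setting, so they also apply to the next one.

**(2) Online workloads** arrive one query at a time, and each query must be answered before the next is seen. PMW-Spill works in this setting. Its accuracy guarantee assumes that the workload is *non-adaptive*: queries do not depend on earlier answers.

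In both cases, queries range over a window of $T$ partitions.

### 3.3 Flat Architecture

A *flat cache* consists of a coordinator and $T$ stateful mechanisms. Mechanism $i$ sees partition $i$, its own private coins, and the coordinator's messages. The coordinator sees no data. It may contact the mechanisms any finite number of times, in any order, and relay anything it has learned.

The *transcript* contains the coordinator's coins and all messages. It must satisfy (G1), and the answers are computed from it. We place no limit on computation or memory. This covers any design that runs DP mechanisms inside partitions and relies on parallel composition across them. For $T=1$, it covers every DP mechanism.

Flatness concerns data access. A design with one histogram per partition is not flat if it shares an SV test across partitions, as Turbo's tree algorithm does.

## 4 Detailed Design

### 4.1 Notation

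The domain $\mathcal X$ has size $N\ge3$, and the workload has $k\ge3$ queries. A linear query is a function $q:\mathcal X\to[-1,1]$. Its answer $q(x)$ is its mean over the rows of $x$. An affine change gives Turbo's range $[0,1]$ and turns $\pm1$-valued queries into count queries.

Write $\ell=\alpha^{-2}\ln k$. The letters $c,c_0$ denote sufficiently small positive absolute constants, and $C,C_0$ sufficiently large ones. The *main range* of parameters is

$$\alpha\le\frac1{32},\qquad n\ge\ell,\qquad 1\le T\le\frac{\min(k,N)}{(\alpha^{-1}\ln k\,\ln N)^{C}}.$$

### 4.2 Running Example

Suppose each week's records fall into $m$ equal clusters, with identical records inside a cluster. We call a cluster's value its *key*. Keys are random, and the queries are random predicates. One special query is elevated by $16\alpha$ in every week.

A mechanism that reads the whole window sees the special query stand out. In a single week, however, roughly $k e^{-\Theta(\alpha^2m)}$ other queries are just as elevated by chance. That week's mechanism cannot tell which of them matters. It could report a few at random, but it would rarely include the right one. It could instead reveal a key, which says something about every query at once, but a key is expensive to reveal privately. Our lower bound shows that no other strategy does substantially better.

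### 4.3 A Hard Workload

We take $m$ proportional to $\alpha^{-2}\ln(k/T)$, so that chance elevations far outnumber the partitions. The proof compares a database with no special query against one where a query is planted in every partition. It has three steps.

**One partition.** An accurate cache distinguishes the two databases. Because the cache is flat, its transcript must then be slightly sensitive to planting in a single partition, even if it interacts for many rounds.

**One key.** We plant that partition one key at a time. The effect of each step is controlled by the bias that the queries have under the posterior law of the next key.

**Extraction.** Random queries are almost all nearly unbiased on every law that is spread over many values. So, with noticeable probability, the transcript must narrow some key down to $O(m^2T)$ candidates out of about $N/m$. Only $n/m$ rows hold that key. Group privacy then forces $\epsilon n/m\gtrsim\ln(N/T)$.

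**Guarantees.** In the main range, every $\alpha$-accurate flat cache for this workload has

$$\epsilon\ge \frac{c\,\ln(k/T)\ln(N/T)}{\alpha^2 n}.$$

Under zCDP, the same bound divided by $\sqrt{\ln N}$ holds for $\sqrt\rho$ (Thms. A.3 and A.6).

### 4.4 PMW-Spill

Averaging $T$ partitions tolerates a variance of order $\alpha^2T$ from each, but only a bias of order $\alpha$. PMW-Spill uses a variance allowance $G\in[1,N]$ in two ways.

**Spilling.** When a bin's weight reaches $1/G$, we freeze it and answer for it from a Laplace-noised count. At most $G$ bins spill, so they add $O(G)$ variance and no bias. A bin's weight now has to climb only from $1/N$ to $1/G$. The number of updates therefore scales with $\ln(2N/G)$.

**Auditing.** We run the SV test on a query only with probability $1/G$. If the test fails, we add $G$ times the measured error to the answer. This cancels large errors in expectation, even when the histogram has not converged. The SV noise has to accommodate only about $k/G$ tests.

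The two sources of variance add, so one allowance pays for both changes. Algorithm 1 gives the details for one partition, where $x(v)$ is the fraction of its rows equal to $v$. The coordinator averages the $T$ outputs.

**Algorithm 1: PMW-Spill.** Parameters: $\eta=\alpha/64$, $\ U=1+\lfloor 1024\,\alpha^{-2}\ln(2N/G)\rfloor$, and $b=\alpha/\big(16\ln(16(3k/G+2)/\alpha)\big)$.

1. For all $v$, set $h(v)=1/N$ and $\tilde x(v)=x(v)+\mathrm{Lap}(b)$. Set $\hat\alpha=\alpha/4+\mathrm{Lap}(b)$.
2. For each arriving query $q$:
   1. Let $S=\{v:h(v)\ge1/G\}$. Let $p$ be the $h$-weighted mean of $q$ outside $S$, or $0$ if $S=\mathcal X$.
   2. Set $a=p+\sum_{v\in S}(q(v)-p)\,\tilde x(v)$ and $\Delta=\sum_{v\notin S}(q(v)-p)\,x(v)$.
   3. With probability $1/G$, audit the query. The audit fails if fewer than $U$ updates have occurred and $|\Delta|+\mathrm{Lap}(b)\ge\hat\alpha$. On a failure:
      - set $\tilde\Delta=\Delta+\mathrm{Lap}(b)$ and add $G\tilde\Delta$ to $a$;
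      - for each $v\notin S$, multiply $h(v)$ by $1+\eta\,\mathrm{sign}(\tilde\Delta)\,(q(v)-p)$;
      - redraw $\hat\alpha$.
   4. Output $a$.

**Guarantees.** **(G1)** PMW-Spill is $(8U+2)/(nb)$-DP. **(G2)** On a non-adaptive workload, each answer has bias at most $\alpha/2$ and variance at most $25G$ (Thm. A.4). **(G3)** In the main range, the resulting flat cache has $\epsilon=O(\ln(k/T)\ln(N/T)/\alpha^3n)$ (Thms. A.5 and A.6).

## 5 Evaluation

Our evaluation is analytical. All statements concern worst-case workloads in the main range and follow from Thm. A.6.

*Question 1: What is the best budget of a flat cache?*

| Setting | Additional condition | Optimal budget |
|---|---|---|
| Pure DP, offline or non-adaptive online | $\alpha$ fixed | $\epsilon=\Theta(\ln(k/T)\ln(N/T)/n)$ |
| Pure DP, offline | $T\le\min(k,N)^{0.99}$ | $\epsilon=\Theta(\ln k\,\ln N/\alpha^2n)$ |
| zCDP, offline or non-adaptive online | $T\le N^{0.99}$ | $\sqrt\rho=\Theta(\ln(k/T)\sqrt{\ln N}/\alpha^2n)$ |

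*Question 2: What does spanning partitions save?* A node that spans the window is a single partition of $nT$ rows. At fixed $\alpha$, its optimal budget is $\Theta(\ln k\ln N/nT)$. For $T\le\min(k,N)^{0.99}$, it therefore beats the best flat cache by a factor $\Theta(T)$. For direct Laplace execution, the corresponding factor is only $\Theta(\sqrt T)$. So caching makes cross-partition mechanisms more valuable than a noise calculation suggests.

*Question 3: Can Turbo's per-query accuracy goal be exploited to save budget?* Only by constants, in the settings of the table. At $T=1$, its rates equal the known rates for simultaneous accuracy [2, 5]. In contrast, error *averaged over the workload* can be made $\alpha$ with budget $O(\ln N/\alpha^2n)$, independent of $k$ [6]. The factor $\ln k$ appears as soon as every query needs its own guarantee.

*Question 4: Can PMW be debiased if we accept more noise?* Only slowly. At a fixed small bias, the optimal budget for per-query variance $v\ge25$ is $\Theta(\ln(k/v)\ln(N/v)/n)$, as long as $v$ is polylogarithmically below $\min(k,N)$.

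## 6 Discussion

Our lower bounds use random predicates. Structured workloads, such as low-order marginals, can be much easier for flat caches. The constants are large and unoptimized, so the bounds make no numerical prediction for the datasets in [1].

Three quantitative gaps remain. Under pure DP, PMW-Spill costs a factor $1/\alpha$ more than the lower bound; we close this gap only offline and for $T\le\min(k,N)^{0.99}$. Under zCDP, the bounds separate when $T=N^{1-o(1)}$. Under approximate DP, Thm. A.8 loses a factor $\sqrt{\ln(T\ell)}$.

PMW-Spill also reuses the noise on spilled bins. An adaptive analyst could correlate queries with that noise, and we do not claim accuracy against such an analyst.

## 7 Related Work

**Turbo** [1] supplies the setting, the accuracy goal, and the comparison between flat and tree layouts. It proves upper bounds only. **Query release** lower bounds containing the product of $\ln k$ and a power of $\ln N$ are due to Hardt [7], Bun, Ullman and Vadhan [8], and Lyu and Talwar [9]. Fitzsimons [5] recently matched the pure-DP rate offline. Those lower bounds concern one curator and simultaneous accuracy. To our knowledge, they were not known for per-query accuracy, and the dependence on $T$ had not been determined. **Bias** is studied by Nikolov and Tang [10] for exactly unbiased mechanisms, and by Kamath et al. [11] for one-dimensional means.

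**Distributed DP** contains flat caches under names such as inter-silo privacy [12]. The closest result we know is by Zhang, Nakada and Zhang [13]. They lower bound the risk of sparse Gaussian mean estimation by the smaller of the single-machine sampling rate and a term linear in the dimension. Our bound concerns empirical answers, for which there is no sampling error, and it recovers the full privacy cost of a single partition. Planted selection problems also underlie lower bounds for local privacy [14], pan-privacy and shuffling [15], and noisy aggregation [16].

Several of our tools are borrowed. Lemma A.1 is Jayram's inequality [17], used as in the distributed estimation bounds of Braverman et al. [18]. The analysis of random queries is the classical argument for two-source extractors [19], and McGregor et al. [20] used extractors for two-party DP lower bounds. Lemma A.7 is a fingerprinting bound in the line of Tardos [21] and [8, 9]. Capping weights is familiar from smooth boosting [22], and the audit correction is inverse-probability weighting [23].

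## 8 Conclusion

In the main range and at fixed accuracy, $T$ separately protected partitions are worth a division of both the workload size and the domain size by $T$, and no more. PMW-Spill attains this saving online for non-adaptive workloads. Since both sizes enter the budget only through logarithms, large savings on worst-case long-window workloads require mechanisms that read across partitions, as Turbo's do.

## A Theorems and proofs

### A.1 Notation

Write $H(P,P')=\|\sqrt P-\sqrt{P'}\|_2$ for the Hellinger distance. It is a metric, it does not increase under post-processing, and it is at least the total variation distance. We write transcript laws as mass functions; for real-valued messages, read them as densities. For a function $f$ and a measure $\pi$, let $\langle f,\pi\rangle=\sum_v f(v)\pi(v)$.

Both lower bounds use a *keyed instance*, which has the following parts.

- There are integers $m,s$ with $n/2\le ms\le n$ and $\alpha^2m\ge20$, and a finite set $V$ with $m|V|<N$. We embed $[m]\times V$ in $\mathcal X$ and call one remaining element $\bot$.
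- For each query $q$ and block $j\in[m]$, there is a function $f_{q,j}:V\to\{\pm1\}$ that is balanced, meaning that it sums to zero. We set $q(j,v)=f_{q,j}(v)$, and $q=1$ elsewhere.
- A randomized rule expands a key $y\in V$ into $s$ elements of $V$. The mean of $f_{q,j}$ over these elements must have expectation $\kappa_{q,j}f_{q,j}(y)$, where $\kappa_{q,j}\in[1/2,1]$ does not depend on $y$.

To build a partition from keys $y_1,\dots,y_m$, expand them independently, tag the elements of block $j$ with $j$, and pad with copies of $\bot$.

A *null* partition has independent uniform keys. A *$q$-planted* partition has this law conditioned on $\sum_jf_{q,j}(y_j)\ge\gamma m$, where $\gamma=16\alpha\le1/2$. Different partitions are independent.

Let $1/R$ be the probability of the conditioning event. For $m$ independent uniform signs, the reverse Chernoff bound [24] says that their sum is at least $\gamma m$ with probability at least $e^{-9\gamma^2m/2}$, provided $\gamma\le1/2$ and $\gamma^2m\ge6$. Hence

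$$R\le e^{9\gamma^2m/2}.\tag{1}$$

Let $\Lambda_q\le R$ be the density of the planted keys relative to the null keys. With expectations under the null, define

$$\Lambda_{q,j}=\mathbb E[\Lambda_q\mid y_{\le j}],\qquad w_{q,j}=\Lambda_{q,j-1}/k,\qquad W_j=\sum_q w_{q,j}.$$

Then $0\le w_{q,j}\le R/k$ and $\mathbb EW_j=1$. Since all the functions are balanced, $w_{q,j}$ depends only on the signs $f_{q,i}(y_i)$ with $i<j$. Finally, set $B=2000\,m^2T$.

### A.2 From accuracy to a single key

**Lemma A.1 (Jayram [17]).** *Fix a flat cache, a keyed instance and a query $q$. Let $P_I$ be the transcript law when the partitions in $I$ are $q$-planted and the others are null. Then*

$$H^2(P_\emptyset,P_{[T]})\le4\sum_{i=1}^T H^2(P_\emptyset,P_{\{i\}}).$$

*Proof.* The probability of a transcript is a product of one factor for the coordinator and one for each partition. This remains true after averaging over independent partitions. So for disjoint $I,J$ we have $P_IP_J=P_\emptyset P_{I\cup J}$ pointwise, and therefore $H(P_I,P_J)=H(P_\emptyset,P_{I\cup J})$.

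Take disjoint sets $I_1,\dots,I_t$ with $t$ even. Any vectors satisfy $\sum_{i<j}\|v_i-v_j\|^2\le t\sum_i\|v_i-v\|^2$. Apply this with $v_i=\sqrt{P_{I_i}}$ and $v=\sqrt{P_\emptyset}$. A random perfect matching contains each pair with probability $1/(t-1)$. So we can merge the sets in pairs while multiplying $\sum_iH^2(P_\emptyset,P_{I_i})$ by at most $t/(t-1)$.

Start from the singletons, padded with empty sets to a power of two, and merge until one set remains. The total factor is at most $\prod_{j\ge1}(1-2^{-j})^{-1}<4$. ∎

**Lemma A.2.** *Suppose a flat cache is $\alpha$-accurate on the workload of a keyed instance. Run it with all partitions null. Then there is a partition, with keys $y_1,\dots,y_m$, such that*

$$\Psi:=\frac1m\sum_{j=1}^m\mathbb E\sum_qw_{q,j}\,\langle f_{q,j},\pi_j\rangle^2\ \ge\ \frac{20}{B},$$

*where $\pi_j$ is the conditional law of $y_j$ given $y_{<j}$ and the transcript $\tau$.*

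*Proof.* Fix $q$ and let $\lambda=ms/n\ge1/2$. The quantity $Y=q(x)-(1-\lambda)$ is $\lambda$ times the average of $mT$ block means, each in $[-1,1]$. If all partitions are null, $Y$ has mean $0$ and variance at most $1/m$.

If all partitions are $q$-planted, condition on $\sum_jf_{q,j}(y_j)$ in each partition. The signs in a partition are then uniform subject to their sum. They have mean at least $\gamma$ and nonpositive pairwise covariances. The covariance of two block means is that of their signs multiplied by $\kappa_{q,j}\kappa_{q,j'}$. So $Y$ has conditional mean at least $\lambda\gamma/2\ge4\alpha$ and conditional variance at most $1/m$.

In both cases, Chebyshev's inequality bounds the probability of a deviation of $\alpha$ or more by $1/20$. Consider the event that the answer to $q$ exceeds $1-\lambda+2\alpha$. It has probability at least $2/3-1/20$ in the planted case and at most $1/3+1/20$ in the null case. Thus $H^2(P_\emptyset,P_{[T]})\ge1/25$.

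Apply Lemma A.1 and average over $q$. Showing the dependence on $q$ as a superscript, some partition $i$ satisfies

$$\frac1k\sum_qH^2(P_\emptyset,P^q_{\{i\}})\ge\frac1{100\,T}.\tag{2}$$

For $0\le j\le m$, let hybrid $j$ give the keys of partition $i$ the density $\Lambda_{q,j}$, and leave the other partitions null. Hybrid $0$ is null and hybrid $m$ is planted.

Given $y_{<j}$, the density $\Lambda_{q,j}$ is a nonnegative function of the uniform sign $f_{q,j}(y_j)$, with mean $\Lambda_{q,j-1}$. So

$$\Lambda_{q,j}=\Lambda_{q,j-1}\big(1+\zeta f_{q,j}(y_j)\big)$$

for some $\zeta\in[-1,1]$ determined by $q$ and $y_{<j}$. Relative to the null, the pair $(y_{<j},\tau)$ therefore has density $\Lambda_{q,j-1}$ in hybrid $j-1$, and density $\Lambda_{q,j-1}(1+\zeta\langle f_{q,j},\pi_j\rangle)$ in hybrid $j$.

Since $|\sqrt{1+t}-1|\le|t|$ for $t\ge-1$, the squared Hellinger distance between these two laws is at most $\mathbb E[\Lambda_{q,j-1}\langle f_{q,j},\pi_j\rangle^2]$. Discard $y_{<j}$, and apply the triangle and Cauchy–Schwarz inequalities. This bounds the left side of (2) by $m^2\Psi$. Hence $\Psi\ge1/(100m^2T)=20/B$. ∎

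### A.3 Lower bound for pure and concentrated DP

**Theorem A.3.** *Let $\alpha\le1/32$ and $n\ge\ell$. Suppose that*

$$A=\ln\frac{k}{T\ell^2\ln N}\qquad\text{and}\qquad D=\ln\frac{N}{T\ell^3}$$

*are both at least $C_0$. There is a workload of $k$ queries with values in $\{\pm1\}$ on which every $\alpha$-accurate flat cache satisfies the following.*

1. *If it is $\epsilon$-DP, then $\epsilon\ge cAD/(\alpha^2n)$.*
2. *If it is $\rho$-zCDP, then $\sqrt\rho\ge cAD/(\alpha^2n\sqrt{\ln N})$.*

*Proof.* **Parameters.** Take $m=\lfloor A/(9\gamma^2)\rfloor$ and $s=\lfloor n/m\rfloor$. Then $20/\alpha^2\le m\le\ell$. Let $|V|$ be the largest even integer at most $(N-1)/m$, so that $|V|\ge N/(4m)$. Expand each key into $s$ copies of itself. By (1), $R\le e^{A/2}$. For large $C_0$,

$$\frac{4R\ln(eN)}{k}\le\frac{16000\,e^{-A/2}}{B}\le\frac1B,\qquad \ln\frac{|V|}{B}\ge D-\ln8000\ge\frac D2.\tag{3}$$

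**Choosing the workload.** Call a nonnegative measure on $V$ *light* if its total mass is at most $1$ and each atom is at most $1/B$. Draw the $f_{q,j}$ independently and uniformly from the balanced functions. Fix $j$, the keys $y_{<j}$, and all functions of earlier blocks. This fixes the weights $w_{q,j}$. Let

$$M_j=\sup_{\pi\text{ light}}\ \sum_qw_{q,j}\langle f_{q,j},\pi\rangle^2 .$$

By convexity, the supremum is attained at some $\pi=\mathbf 1_S/B$ with $|S|\le B$. There are at most $(eN)^B$ such sets.

For a fixed $S$, put $Z_q=\langle f_{q,j},\mathbf 1_S/B\rangle$. Sampling without replacement has moment generating function at most that of sampling with replacement [25, Thm. 4]. So $\mathbb Ee^{tZ_q}\le e^{t^2/(2B)}$. Averaging over $t\sim\mathcal N(0,B/2)$ gives $\mathbb Ee^{BZ_q^2/4}\le\sqrt2$. The $Z_q$ are independent and $kw_{q,j}/R\in[0,1]$, so Jensen's inequality yields

$$\mathbb E\exp\Big(\frac{Bk}{4R}\sum_qw_{q,j}Z_q^2\Big)\le2^{kW_j/(2R)}.$$

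Sum over $S$, take logarithms, and use Jensen's inequality again:

$$\mathbb EM_j\le\frac{4R\ln(eN)}k+\frac{2W_j}B.$$

Now average over the keys and the earlier functions. By (3) and $\mathbb EW_j=1$, some choice of the functions satisfies

$$\frac1m\sum_j\mathbb E_yM_j\le\frac3B.\tag{4}$$

Fix this workload. It does not depend on the cache.

**Using privacy.** Fix a partition, a block $j$ and the keys $y_{<j}$. Under the null, let $P_v$ be the transcript law given also $y_j=v$, and let $\bar P$ be the average of the $P_v$. Bayes' rule gives $\pi_j(v)=P_v(\tau)/(|V|\bar P(\tau))$. By (3),

$$\xi:=\Pr[\pi_j(y_j)>1/B\mid y_{<j}]\le\max_v\Pr_{\tau\sim P_v}\big[P_v(\tau)>e^{D/2}\bar P(\tau)\big].$$

Changing $y_j$ changes $s$ rows. The resulting group privacy bounds are preserved by averaging over the other keys.

If the cache is $\epsilon$-DP with $s\epsilon\le D/2$, then $\xi=0$.

Suppose instead that it is $\rho$-zCDP with $s^2\rho\le\rho_0:=D^2/(64\ln N)$. Note that $\rho_0\le D/4$. For $t>0$, convexity of $z\mapsto z^{-t}$ gives

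$$\mathbb E_{P_v}(P_v/\bar P)^t\le\frac1{|V|}\sum_{v'}\mathbb E_{P_v}(P_v/P_{v'})^t\le e^{t(1+t)\rho_0}.$$

Markov's inequality with $t=D/(8\rho_0)$ gives $\xi\le e^{t^2\rho_0-tD/4}=1/N\le1/B$.

**Contradiction.** In either case, split $\pi_j$ into its atoms of size at most $1/B$, which form a light measure, and the remainder. Given $y_{<j}$, the remainder has expected mass $\xi\le1/B$. Its mass is at most $1$, so the same bound holds for its expected squared mass. Using $(a+a')^2\le2a^2+2a'^2$, (4) and $\mathbb EW_j=1$, we get

$$\Psi\le\frac6B+\frac2B<\frac{20}B$$

for every partition. This contradicts Lemma A.2.

Hence $s\epsilon>D/2$ for a pure-DP cache, and $s\sqrt\rho>D/(8\sqrt{\ln N})$ for a zCDP cache. Both claims follow from $s\le n/m$ and $m\ge cA/\alpha^2$. ∎

### A.4 PMW-Spill

**Theorem A.4.** *Let $\alpha\le1$ and $1\le G\le N$. Run Algorithm 1 on one partition.*

1. *It is $(8U+2)/(nb)$-DP and $(32U+2)/(nb)^2$-zCDP.*
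2. *For every fixed sequence of $k$ queries, each answer has bias at most $\alpha/2$ and mean squared error at most $25G$.*

*Proof.* **Privacy.** Releasing $\tilde x$ is $2/(nb)$-DP. The audit coins do not depend on the data. The values $h,S,p$ are determined by the queries and by earlier test outcomes and measurements.

The residual $\Delta$ is the mean of a function with values in $[-1-p,1-p]$, so its sensitivity is $2/n$. One SV run and its closing measurement are therefore $8/(nb)$-DP. There are at most $U$ such runs, executed one after another. Composition gives both claims.

**Invariants.** By the definition of $p$, an update preserves $\sum_vh(v)=1$. Hence $|S|\le G$. Only weights below $1/G$ change, each by a factor in $[1-2\eta,1+2\eta]$. So $0<h(v)\le2/G$ throughout. The potential

$$\Phi=\sum_vx(v)\ln\big(Nh(v)\big)$$

thus starts at $0$ and never exceeds $\ln(2N/G)$.

**Bias.** Fix a query $q$ in the sequence. Let $J$ be its audit indicator. Let $\nu$ and $\nu'$ be its test noise and measurement noise, drawn whether or not they are used. Let $I$ indicate that an audit would fail. Since $q(x)=p+\sum_{v\in S}(q(v)-p)x(v)+\Delta$,

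$$a-q(x)=-\Delta+\sum_{v\in S}(q(v)-p)\big(\tilde x(v)-x(v)\big)+GJI\,(\Delta+\nu').\tag{5}$$

The workload is fixed, so the noise in $\tilde x$ is independent of $(S,p)$. Also, $J$ and $\nu'$ are independent of each other and of $(I,\Delta)$. The bias is therefore $-\mathbb E[(1-I)\Delta]$.

Call the execution *good* if $\nu$ and all earlier threshold, test and measurement noises have magnitude at most $\alpha/16$. Each audit causes at most three draws, so the expected number of these noises is at most $3k/G+2$. By the choice of $b$, the execution is good with probability at least $1-\alpha/16$.

In a good execution, every earlier update had $|\Delta|\ge\alpha/8$ and $\mathrm{sign}(\tilde\Delta)=\mathrm{sign}(\Delta)$. Since $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$, each of them raised $\Phi$ by at least

$$\eta|\Delta|-4\eta^2\ge\alpha^2/1024.$$

So fewer than $U$ updates have occurred, and $I=0$ implies $|\Delta|\le3\alpha/8$. As $|\Delta|\le2$ always, the bias is at most $3\alpha/8+2\alpha/16=\alpha/2$ in magnitude.

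**Second moment.** The three terms in (5) have second moments at most $4$, $8b^2G$ and $(4+2b^2)G$. Since $b<1/50$, three times their sum is at most $25G$. ∎

**Theorem A.5.** *Let $\alpha\le1/32$ and $T\le\min(k,N)$. There is an online flat cache that is $\alpha$-accurate on every non-adaptive workload of $k$ queries and satisfies both*

$$\epsilon\le\frac{C}{\alpha^3n}\ln\frac{k}{\alpha T}\,\ln\frac{N}{\alpha T}\qquad\text{and}\qquad\sqrt\rho\le\frac{C}{\alpha^2n}\ln\frac{k}{\alpha T}\,\sqrt{\ln\frac{N}{\alpha T}}.$$

*Proof.* Run independent copies of Algorithm 1 on the partitions and average their outputs. Privacy follows from Theorem A.4 and parallel composition.

If $T\ge300/\alpha^2$, take $G=\alpha^2T/300$. The average has bias at most $\alpha/2$ and variance at most $\alpha^2/12$. Chebyshev's inequality gives $\alpha$-accuracy.

Otherwise take $G=1$ and replace $b$ by $\alpha/(16\ln(12kT))$; the privacy analysis holds for any $b$. No bin spills and every query is audited. There are at most $4kT$ threshold, test and measurement noises. With probability at least $2/3$, all have magnitude at most $\alpha/16$. In that event, the potential argument shows that no copy reaches $U$ updates. By (5), every output then has error at most $3\alpha/8$.

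In both cases $U=O(\alpha^{-2}\ln(N/\alpha T))$ and $1/b=O(\alpha^{-1}\ln(k/\alpha T))$. ∎

### A.5 Optimal budgets

**Theorem A.6.** *In the main range, the optimal budgets of $\alpha$-accurate flat caches on worst-case workloads satisfy the following. Parts 1 and 3 hold both offline and for non-adaptive online workloads.*

1. *$c\,\alpha^{-2}\ln(k/T)\ln(N/T)\le\epsilon n\le C\,\alpha^{-3}\ln(k/T)\ln(N/T)$.*
2. *Offline, if $T\le\min(k,N)^{0.99}$, then $\epsilon n=\Theta(\alpha^{-2}\ln k\ln N)$.*
3. *If $T\le N^{0.99}$, then $\sqrt\rho\,n=\Theta(\alpha^{-2}\ln(k/T)\sqrt{\ln N})$.*

*Moreover, fix $\alpha$, let $v\ge25$, and suppose that $T=\lceil12v/\alpha^2\rceil$ lies in the main range. The optimal pure-DP budget for answering $k$ queries on one partition, each with bias at most $\alpha/2$ and variance at most $v$, is $\Theta(\ln(k/v)\ln(N/v)/n)$.*

*Proof.* In the main range, $A$ and $D$ exceed $C_0$. Both $A$ and $\ln(k/\alpha T)$ are within a factor $2$ of $\ln(k/T)$. Both $D$ and $\ln(N/\alpha T)$ are within a factor $2$ of $\ln(N/T)$. Theorems A.3 and A.5 then give parts 1 and 3, and the lower bound in part 2.

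For the upper bound in part 2, we use [5, Thm. 1.1]. For every workload, it gives an offline $\epsilon$-DP mechanism whose expected maximum error is at most $129e\sqrt{\ln(2N)\ln(2k)/(\epsilon n)}$. Run it on each partition, average the results, and apply Markov's inequality.

For the last claim, Theorem A.4 with $G=v/25$ gives the upper bound. Conversely, average $T$ independent copies of any mechanism with the stated bias and variance. By Chebyshev's inequality this is an $\alpha$-accurate flat cache, so part 1 applies. ∎

### A.6 Approximate DP

Approximate DP can reveal a repeated key at a cost independent of $N$. We therefore replace copies of a key by noisy versions of it. The next lemma shows that even approximate recovery of such a key is unlikely.

**Lemma A.7.** *Let $L\ge1$ and $\theta\sim\mathcal N(0,L^2I_d)$. Given $\theta$, let $z_1,\dots,z_u\in\{\pm1\}^d$ have independent entries, with $\mathbb Ez_a=\tanh\theta$ coordinatewise. Let $\hat y\in\{\pm1\}^d$ be the output of an $(\epsilon',\delta')$-DP algorithm on these $u$ rows. Then*

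$$\Pr\big[\langle\hat y,\mathrm{sign}\,\theta\rangle\ge0.98\,d\big]\le5u\,e^{\epsilon'}e^{-c_0d/(Lu^2)}+u\delta'.$$

*Proof.* Put $\mu=d/L$, $t=1/(20u)$ and $S=\sum_i\mathrm{sech}^2\theta_i$. Given the rows, $\theta$ is independent of $\hat y$ and has density proportional to $e^{-F(\theta)}$, where

$$F(\theta)=\frac{\|\theta\|_2^2}{2L^2}+\sum_{a,i}\big(\ln\cosh\theta_i-\theta_iz_{a,i}\big).$$

Translation invariance of Lebesgue measure gives $\mathbb E\,e^{F(\theta)-F(\theta-t\hat y)}=1$. Consider the four events

$$\|\theta\|_1\ge0.7dL,\qquad\|\theta\|_2\le1.5L\sqrt d,\qquad S\le\mu,\qquad F(\theta)-F(\theta-t\hat y)\le0.1\,t\mu .$$

Each fails with probability at most $e^{-c_0\mu/u^2}$. The first two follow from Gaussian concentration. The third follows from a Chernoff bound, since $\mathbb E\,\mathrm{sech}^2\theta_i\le2/(L\sqrt{2\pi})<0.8/L$. The fourth follows from Markov's inequality.

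Suppose all four hold and that $\hat y$ differs from $\mathrm{sign}\,\theta$ in at most $0.01d$ coordinates. Then

$$\langle\hat y,\theta\rangle\ge\|\theta\|_1-2\sqrt{0.01d}\,\|\theta\|_2\ge0.4\,dL.$$

Define the score of row $a$ as $\sigma_a=\langle\hat y,z_a-\tanh\theta\rangle$. We have

$$\langle\hat y,\nabla F(\theta)\rangle=\frac{\langle\hat y,\theta\rangle}{L^2}-\sum_a\sigma_a\ge0.4\mu-\sum_a\sigma_a.$$

Since $\mathrm{sech}^2(\theta_i+t')\le e^{2|t'|}\mathrm{sech}^2\theta_i$, Taylor's theorem gives

$$0.1\mu\ge\frac{F(\theta)-F(\theta-t\hat y)}t\ge\langle\hat y,\nabla F(\theta)\rangle-\frac t2\Big(\frac d{L^2}+ue^{2t}S\Big)\ge0.3\mu-\sum_a\sigma_a.$$

So some row has $\sigma_a\ge\mu/(5u)$, while $S\le\mu$.

Fix $a$ and a value of $\theta$ with $S\le\mu$. If the algorithm is given an independent copy of $z_a$ in its place, then $\hat y$ is independent of $z_a$. Given $\hat y$, the score $\sigma_a$ is then a sum of independent centered terms bounded by $2$, with total variance $S$. By Bernstein's inequality, it reaches $\mu/(5u)$ with probability at most $e^{-\mu/(75u^2)}$. By privacy, the probability on the true input is at most $e^{\epsilon'}e^{-\mu/(75u^2)}+\delta'$. A union bound over the rows and the four events completes the proof. ∎

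**Theorem A.8.** *Suppose that $\alpha\le1/32$, $\ln k\ge C_0$, $n\ge\ell\ln N$ and $T\ell^2\ln N\le k^{1/4}$. Suppose also that $0<\delta\le(nT)^{-6}$ and $\ln(1/\delta)\ln(T\ell)\le c\ln N$. There is a workload of $k$ queries with values in $\{\pm1\}$ on which every $\alpha$-accurate $(\epsilon,\delta)$-DP flat cache has*

$$\epsilon\ge\frac{c\ln k}{\alpha^2n}\sqrt{\frac{\ln N\,\ln(1/\delta)}{\ln(T\ell)}}.$$

A $\rho$-zCDP mechanism is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP [3]. So Theorem A.5 matches this bound up to a factor $O(\sqrt{\ln(T\ell)})$.

*Proof.* **Parameters.** Take $m=\lfloor\ln k/(18\gamma^2)\rfloor$, so that $20/\alpha^2\le m\le\ell$ and, by (1), $R\le k^{1/4}$. Let $V=\{\pm1\}^d$ with $d=\lfloor\log_2((N-1)/m)\rfloor$. The hypotheses give $\ln N\le d\le2\ln N$.

Let $r$ be the least odd integer that is at least $50\ln B$, and let $L=2r=O(\ln(T\ell))$. Set

$$u=\Big\lfloor\sqrt{\frac{c_0d}{L\ln(1/\delta)}}\Big\rfloor,\qquad g=\Big\lfloor\frac n{mu}\Big\rfloor,\qquad s=gu.$$

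The hypotheses give $1\le u\le\ln N$ and hence $g\ge1$.

To expand a key $y$, draw $\theta\sim\mathcal N(0,L^2I_d)$ conditioned on $\mathrm{sign}\,\theta=y$. Then draw $u$ rows as in Lemma A.7 and repeat each $g$ times. Given $y$, the coordinates of a row are independent with means $\kappa y_i$, where

$$\kappa=\mathbb E|\tanh\theta_1|\ge1-2\,\mathbb Ee^{-2|\theta_1|}\ge1-1/L.$$

**Choosing the workload.** Let each $f_{q,j}$ be the product of $r$ coordinates, chosen independently and uniformly with replacement. Since $r$ is odd, this is a parity of between $1$ and $r$ distinct coordinates. It is therefore balanced, and $\kappa_{q,j}\ge\kappa^r\ge1/2$. So we have a keyed instance.

For $z\in V$ with coordinate mean $\bar z$, we have $\mathbb Ef_{q,j}(z)=\bar z^{\,r}$. Define

$$M_j=\max_{z\in V}\sum_qw_{q,j}\big(f_{q,j}(z)-\bar z^{\,r}\big).$$

Fix the earlier keys and functions. Each of the $2^d$ sums is then centered and subgaussian, with variance proxy $\sum_qw_{q,j}^2\le RW_j/k$. So $\mathbb EM_j\le\sqrt{2dRW_j/k}$. Also $\mathbb E\sqrt{W_j}\le1$, and $2dRB^2\le1.6\cdot10^7k^{3/4}\le k$. We can therefore fix a workload with $\frac1m\sum_j\mathbb E_yM_j\le1/B$.

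**Using privacy.** Draw $v,v'$ independently from $\pi_j$, and let $v\odot v'$ be their coordinatewise product. Parities are multiplicative, so $\langle f_{q,j},\pi_j\rangle^2=\mathbb Ef_{q,j}(v\odot v')$. Since $r$ is odd,

$$\sum_qw_{q,j}\langle f_{q,j},\pi_j\rangle^2\le M_j+W_j\Big(0.98^r+\Pr\big[\langle v,v'\rangle\ge0.98\,d\big]\Big).\tag{6}$$

Condition on $y_{<j}$ and average over the transcript. The pair $(v,v')$ then has the same law as $(y_j,\hat y)$, where $\hat y$ is a fresh sample from $\pi_j$. This sample is a post-processing of the transcript. It is therefore $(g\epsilon,ge^{g\epsilon}\delta)$-DP as a function of the $u$ rows drawn for block $j$.

Suppose that $g\epsilon\le\frac14\ln(1/\delta)$. By Lemma A.7 and the choice of $u$, the probability in (6) has conditional expectation at most

$$(5u+ug)\,\delta^{3/4}\le6n\,(nT)^{-9/2}\le1/B.$$

The last step uses $m\le n$ and $n\ge1024$. Since also $0.98^r\le1/B$, we get $\Psi\le3/B$ for every partition. This contradicts Lemma A.2.

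Therefore $\epsilon>\ln(1/\delta)/(4g)\ge mu\ln(1/\delta)/(4n)$. Substituting $m$ and $u$ proves the theorem. ∎
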